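# Approximability of the Metric Heterogeneous Minimum Spanning Forest Problem

Claude

*Autonomous unpublished manuscript*

*Abstract*—In the $k$-heterogeneous minimum spanning forest problem, the nodes of a complete graph are divided among $k$ rooted trees, and each tree has its own edge costs. We assume that every cost function satisfies the triangle inequality. Standard rounding of the cut relaxation has approximation ratio $2k$. We give deterministic polynomial time algorithms with ratio $2.72$ for two trees and $1.21(k+1)$ for $k$ trees. The first ratio is below the integrality gap of that relaxation. We also prove that ratio $1.014(k-3)$ is NP-hard for every fixed $k\ge4$. Unless P=NP, this determines the best possible ratio for large $k$ up to a factor of $1.2$ and rules out ratio $k+o(k)$.

## I. INTRODUCTION

The heterogeneous minimum spanning forest problem (HMSF) comes from the work of Yadlapalli et al. [2] on routing vehicles with different travel costs. Zhang and Sun [1] showed that it is NP-hard for two trees. They left two questions open: whether better approximation algorithms exist, and where approximation becomes hard. This paper addresses both for costs that satisfy the triangle inequality.

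The standard method solves a linear relaxation and gives each node to a tree that holds at least a $1/k$ fraction of it. By the spanning tree bound of [6], its ratio is $2k$, which is $4$ for two trees. We know of no better published ratio. The same approach gives ratio $3$ for two tours [3]. Ratio $2$ for tours is known when the cost functions are ordered edge by edge [4][5]. On the hardness side, HMSF contains vertex cover in $k$-partite hypergraphs. For that problem a ratio of about $k/2-1$ is NP-hard, and $k/2-\varepsilon$ is hard under the Unique Games Conjecture [9].

Our main contribution is an algorithm with ratio $2.72$ for two trees and $1.21(k+1)$ for $k$ trees (Theorem 1), together with NP-hardness of ratio $1.014(k-3)$ for every fixed $k\ge4$ (Theorem 2). The algorithm rests on a new inequality (Lemma 2), which charges the spanning trees of all rounding thresholds to one optimal tree simultaneously.

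Several tools come from earlier work. Random thresholds with a fixed sum are due to Lovász [7], and Mizutani [8] extended them to monotone submodular costs. Spanning tree costs are neither monotone nor submodular. We use moats as in [10] and multiplicative weights as in [12]. Ahmadi et al. [11] distinguish moats crossed once from moats crossed several times in their analysis of prize-collecting Steiner forest. Our reduction builds on the biased long codes of [9][13], the diamond graphs of [14] and Marton's coupling method [15].

## II. NOTATION

An instance of $k$-HMSF is a complete graph on roots $r_1,\dots,r_k$ and a set $V$ of $n$ other nodes, called *targets*. It has symmetric cost functions $w_1,\dots,w_k$, each satisfying the triangle inequality. As in [1], costs are non-negative integers. Rational costs can be scaled to this form.

A *spanning forest* consists of disjoint trees $T_1,\dots,T_k$ that cover all nodes, with $r_i\in T_i$. Its cost is $\sum_i w_i(T_i)$, and OPT is the minimum cost. We write $\mathrm{mst}(S)$ for the cost of a minimum spanning tree on $S$ together with the root under consideration. A partition of $V$ into $k$ classes is identified with the forest of its minimum spanning trees. An edge *crosses* a set if exactly one of its ends is in the set.

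A *fractional assignment* is a family $y_{iv}\ge0$ with $\sum_i y_{iv}=1$ for every target $v$. A *scheme* is a random vector $(\theta_1,\dots,\theta_k)$ with all $\theta_i>0$ and $\sum_i\theta_i\le1$. It rounds $y$ by giving $v$ to the first tree $i$ with $y_{iv}\ge\theta_i$. Such a tree always exists. A scheme is *explicit* if, for rational $y$, the resulting partitions and their rational probabilities can be listed in polynomial time.

For $\theta>0$ and $t\ge0$ put
$$
\psi(\theta,t)=\begin{cases}\max\{1/\theta,\ 2/t\}&\text{if }\theta\le t,\\ 0&\text{otherwise.}\end{cases}
$$
The *load* of a positive random variable $\theta$ is $\sup_t \mathbb E\,\psi(\theta,t)$. The load of a scheme is the largest load of a coordinate. Increasing $\theta$ pointwise does not increase its load, and dividing $\theta$ by a constant $s>0$ multiplies its load by $s$.

We construct instances by giving every node, for each $i$, a *location* in a weighted graph. The cost $w_i$ is then the distance between locations. Tree $i$ *occupies* the locations of its nodes. Suppose the graph consists of pieces that share only the location of the root. Then mst is the sum of its values on the pieces, because an edge between two pieces can be replaced by an edge to the root at no extra cost.

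A Label Cover instance consists of a biregular bipartite graph $(U,U',E)$, alphabets $A,B$, and maps $\varphi_e:A\to B$. Labels $a_u\in A$ and $b_{u'}\in B$ satisfy $e=(u,u')$ if $\varphi_e(a_u)=b_{u'}$. For every $\eta>0$ there are fixed alphabets for which it is NP-hard to distinguish instances where all edges can be satisfied from instances where at most an $\eta$ fraction can [16][17].

## III. PROOF

Part A turns the cost of a spanning tree into prices on targets. Part B uses these prices to show that the load of an explicit scheme is essentially an approximation ratio, and then constructs schemes of small load. Parts C and D give the reduction from Label Cover.

### A. Prices from moats

Fix one root $r$, its cost function $w$, and a set $S\subseteq V$. For $\rho>0$, join two nodes of $S\cup\{r\}$ if their distance is less than $2\rho$. The *region* of a component is the set of all nodes of $V\cup\{r\}$ at distance less than $\rho$ from it. By the triangle inequality, different components have disjoint regions. The regions that do not contain $r$ are the *moats* at radius $\rho$, and $\mathcal C_\rho$ denotes their family. A moat may contain targets outside $S$.

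**Lemma 1**: We have $\int_0^\infty|\mathcal C_\rho|\,d\rho=\mathrm{mst}(S)/2$. For every edge $e$ on $V\cup\{r\}$,
$$
\int_0^\infty\bigl|\{C\in\mathcal C_\rho: e\text{ crosses }C\}\bigr|\,d\rho\le w(e).
$$

**Proof**: By Kruskal's algorithm, $|\mathcal C_\rho|$ is the number of edges of cost at least $2\rho$ in a minimum spanning tree. This gives the equality.

Let $e=(v,v')$, and let $\alpha,\alpha'$ be the distances from $v,v'$ to $S\cup\{r\}$. Put $\rho_0=(\alpha+\alpha'+w(e))/2$, so that $\rho_0\ge\max\{\alpha,\alpha'\}$. The nodes of $S\cup\{r\}$ nearest to $v$ and $v'$ are at distance at most $2\rho_0$. Hence $v$ and $v'$ lie in the same region when $\rho>\rho_0$. Node $v$ lies in no region when $\rho\le\alpha$ and in one region afterwards, and similarly for $v'$. The integral is therefore at most $(\rho_0-\alpha)+(\rho_0-\alpha')=w(e)$. □

Now let $y\in[0,1]^V$ be positive on $S$. The *leader* of a moat is its node with the largest value of $y$, with ties broken by index. Let $\sigma_v$ be the measure of the set of radii at which $v$ is a leader. Define the price
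$$
p_v=2\sigma_v/y_v,
$$
with $p_v=0$ if $\sigma_v=0$. The prices depend only on $S$ and $y$. They can be computed in polynomial time, since the moats change only when $\rho$ passes an edge cost or half an edge cost. Lemma 1 gives
$$
\sum_{v\in V}p_vy_v=\mathrm{mst}(S).\tag{1}
$$

Let $T$ be any tree on $r$ and some of the targets. For an edge $e$ of $T$, let $t_e$ be the largest $y_v$ over the targets $v$ whose path to $r$ in $T$ uses $e$. The numbers $t_e$ do not depend on $S$.

**Lemma 2**: If $y_v\ge\theta>0$ for all $v\in S$, then
$$
\sum_{v\in T\cap V}p_v\le\sum_{e\in T}\psi(\theta,t_e)\,w(e).
$$

**Proof**: Let $C$ be a moat whose leader $u$ lies in $T$. Since $C$ meets $S$, we have $y_u\ge\theta$. We claim that
$$
\frac2{y_u}\le\sum_{e\in T:\ e\text{ crosses }C}\psi(\theta,t_e).\tag{2}
$$
Among the targets of $T$ whose path to $r$ has an edge crossing $C$, choose $v$ with $y_v$ largest. Node $u$ is a candidate, so $y_v\ge y_u\ge\theta$. By the choice of $v$, every crossing edge $e$ on its path has $t_e=y_v$.

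If $v\in C$, then $y_v=y_u$, because $u$ is the leader. The path has at least one crossing edge, and this edge contributes at least $2/y_u$.

If $v\notin C$, then both ends of the path lie outside $C$. The path therefore has at least two crossing edges, and each contributes at least $1/\theta\ge1/y_u$.

This proves (2). Sum (2) over the moats in $\mathcal C_\rho$ whose leader is in $T$, and integrate over $\rho$. The left side becomes $\sum_{v\in T\cap V}p_v$, and Lemma 1 bounds the right side. □

### B. The algorithm

**Lemma 3**: Suppose an explicit scheme has load at most a rational number $R$. Then for every fixed $\varepsilon>0$, a spanning forest of cost at most $(1+\varepsilon)R\cdot\mathrm{OPT}$ can be found in deterministic polynomial time.

**Proof**: Given a fractional assignment $y$, list the partitions $(S_1,\dots,S_k)$ that the scheme produces. For each partition and each $i$, compute the prices $p_{iv}$ from $r_i$, $w_i$, $S_i$ and $(y_{iv})_{v\in V}$. Put $\pi_{iv}=\mathbb E[p_{iv}]/R$. By (1), the cheapest listed forest costs at most
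$$
R\sum_{i,v}\pi_{iv}y_{iv}.\tag{3}
$$
Apply Lemma 2 with $\theta=\theta_i$ and take expectations. The numbers $t_e$ are not random, so every tree $T$ on $r_i$ and some targets satisfies
$$
\sum_{v\in T\cap V}\pi_{iv}\le w_i(T).\tag{4}
$$
It remains to find an assignment $y$ for which (3) is small.

Let $\Delta=\max_v\min_iw_i(r_i,v)$, so that $\Delta\le\mathrm{OPT}\le n\Delta$. If $\Delta=0$, join each target to a nearest root. Otherwise call $(i,v)$ *admissible* if $w_i(r_i,v)\le n\Delta$. If an optimal forest puts $v$ in tree $i(v)$, then $(i(v),v)$ is admissible.

We may assume that $1/\varepsilon\ge2$ is an integer. Put $\delta=\varepsilon\Delta/n$, $\gamma=\varepsilon^2/n^2$ and $N=k/\gamma$. Keep an integer $L_{iv}$, initially zero, for every admissible pair. Repeat the following steps $N$ times.

1. Put $Z_v=\sum_i(1-\gamma)^{L_{iv}}$, where the sum is over admissible pairs. Set $y_{iv}=(1-\gamma)^{L_{iv}}/Z_v$ on these pairs and $y_{iv}=0$ elsewhere.
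2. Compute the forests and the prices $\pi$ for $y$.
3. Add $\ell_{iv}=\lfloor\pi_{iv}/\delta\rfloor$ to each $L_{iv}$.

Return the cheapest forest seen.

By (4) for a single edge, $\ell_{iv}\le n^2/\varepsilon$. Thus all numbers have polynomial length and the running time is polynomial. It also follows that $\gamma\ell_{iv}\le\varepsilon$, and so $(1-\gamma)^{\ell_{iv}}\le1-(1-\varepsilon)\gamma\ell_{iv}$.

Let $P_v$ be the sum of $\sum_iy_{iv}\ell_{iv}$ over all rounds. At the end,
$$
\exp\Bigl(-\frac{\gamma L_{i(v)v}}{1-\varepsilon}\Bigr)\le(1-\gamma)^{L_{i(v)v}}\le Z_v\le k\exp\bigl(-(1-\varepsilon)\gamma P_v\bigr).
$$
Hence $P_v\le L_{i(v)v}/(1-\varepsilon)^2+N/(1-\varepsilon)$. Applying (4) to the optimal trees in every round gives $\delta\sum_vL_{i(v)v}\le N\cdot\mathrm{OPT}$. The average of $\sum_{i,v}\pi_{iv}y_{iv}$ over the rounds is therefore at most
$$
n\delta+\frac\delta N\sum_vP_v\le\frac{1+2\varepsilon}{(1-\varepsilon)^2}\,\mathrm{OPT}.
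$$
Together with (3), this proves the lemma after rescaling $\varepsilon$. □

The constant scheme $\theta_i=1/k$ has load $2k$. Spreading the thresholds lowers the load.

**Lemma 4**: For $k=2$ there is an explicit scheme of load at most $2.715$. For every $k\ge2$ there is one of load at most $1.2099(k+1)$.

**Proof**: (two trees) Let $\theta=1/2$ with probability $1/3$, and otherwise let $\theta$ be uniform on $[1/5,4/5]$. Use the scheme $(\theta,1-\theta)$. It is explicit, since it produces at most $n+1$ partitions, one for each of a list of intervals of $\theta$. Its two coordinates have the same distribution.

Put $F(t)=\mathbb E\,\psi(\theta,t)$. For $t<2/5$ we have $F(t)\le10/9$. For $2/5\le t\le4/5$,
$$
F(t)=\frac{10}9\Bigl(1+\ln\frac{5t}2\Bigr)+\frac2{3t}\cdot\mathbf 1[t\ge1/2].
$$
Thus $F(t)\le F(1/2)<2.7$ for $t\le1/2$. On $[1/2,4/5]$ the function decreases until $t=3/5$ and then increases. Beyond $4/5$ it is non-increasing. The load is therefore
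$$
F(4/5)=\tfrac{10}9(1+\ln2)+\tfrac56<2.715.
$$

($k$ trees) Let $a=1/\sqrt8$, and define
$$
W(t)=\begin{cases}0&0\le t<a,\\ t&a\le t\le2a,\\ t-\dfrac t2\ln\dfrac t{2a}&2a\le t\le1.\end{cases}
$$
This function is increasing and concave on $[a,1]$. Put $M=W(1)=1-(\ln2)/4$, and let $\xi\in[a,1]$ have distribution function $W/M$. It has an atom at $a$. Since $\int_0^1W(t)\,dt=1/2-(\ln2)/8=M/2$, we have $\mathbb E\,\xi=1/2$.

We next compute the load of $\xi$. For $a\le t\le2a$ we have $M\,\mathbb E\,\psi(\xi,t)=2W(t)/t=2$. For $2a\le t\le1$, the point $t/2$ lies in $[a,2a]$, so
$$
M\,\mathbb E\,\psi(\xi,t)=1+\ln\frac t{2a}+\frac2t\Bigl(W(t)-\frac t2\Bigr)=2.
$$
The expectation is zero for $t<a$ and non-increasing for $t\ge1$. Hence $\xi$ has load $2/M$.

Let $Q:[0,1]\to[a,1]$ be the quantile function of $\xi$. It is non-decreasing and convex, so
$$
\sum_{j=1}^{k-1}Q(j/k)\le k\int_{1/(2k)}^{1-1/(2k)}Q\le(k-1)\int_0^1Q=\frac{k-1}2.
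$$
The first inequality is the midpoint bound. The second holds because $Q(\frac12+z)+Q(\frac12-z)$ is non-decreasing for $z\ge0$.

For $j=1,\dots,k$, choose a rational $q_j$ with $Q(j/k)\le q_j\le Q(j/k)+10^{-4}$. Since $Q(1)=1$, their sum $s$ is at most $0.5001(k+1)$. Use a uniformly random cyclic shift of $(q_1,\dots,q_k)/s$. This scheme has at most $k$ outcomes and is explicit.

If $z$ is uniform on $(0,1]$, then $q_{\lceil kz\rceil}\ge Q(z)$, and $Q(z)$ is distributed as $\xi$. So every coordinate has load at most $2s/M$. As $1/M<1.20961$, this is less than $1.2099(k+1)$. □

Lemmas 3 and 4 give the first result.

**Theorem 1**: If all costs satisfy the triangle inequality, then 2-HMSF has a deterministic polynomial time $2.72$-approximation algorithm, and $k$-HMSF has a deterministic polynomial time $1.21(k+1)$-approximation algorithm. The number $k$ may be part of the input.

The ratio $2.72$ cannot be proved against the undirected cut relaxation. That relaxation minimizes $\sum_{i,e}w_i(e)x^i_e$ over $x\ge0$ and fractional assignments $y$. It requires the edges crossing $C$ to have total $x^i$-value at least $y_{iv}$ whenever $v\in C\subseteq V$.

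To see that its gap is at least $3$, take a cycle of $N$ unit edges through the root. Replace each edge by two parallel paths of $N$ edges of length $1/N$. Give each of the two trees its own copy of this graph. At each original non-root node of a copy, put a target that is at distance $3N$ from the root for the other tree. For each pair of new nodes, one from each copy, add a target with these two locations.

Assign the first kind of target wholly to its own tree, and split the second kind equally. Put $x^i=1/4$ on the graph edges, using one node at each location, and $x^i=1$ on all edges of cost zero. This solution is feasible and costs $N$. In a spanning forest, one of the trees occupies all its new nodes, since otherwise some pair is left uncovered. This costs at least $2(N-1)$. The other tree pays at least $N-1$ for its original nodes, unless a distant target is used. Thus $\mathrm{OPT}\ge3(N-1)$.

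### C. Two tools for the reduction

Let $N$ be a multiple of $64$, and put
$$
\varepsilon=\frac1N,\qquad c=\frac{2019}{8192},\qquad
J=\Bigl(0,\frac8{64}\Bigr]\cup\Bigl(\frac{14}{64},\frac{16}{64}\Bigr]\cup\Bigl(\frac{31}{64},\frac{32}{64}\Bigr]\cup\Bigl(\frac{63}{64},1\Bigr].
$$
We construct a weighted graph $H$ with root $o$. Every other node is either a *hub* or a *site*, and each site $x$ has a *level* $\lambda(x)\in(0,1]$. The graph consists of the following pieces, which share only $o$.

*Stars.* There is one star for each $j\in\{1,\dots,N\}$ such that $((j-1)/N,j/N]$ is disjoint from $J$. Its center is a hub. Its leaves are $o$ and $N$ sites of level $j/N$. All its edges have length $1/(2N^2)$.

*Diamond.* Let $D_0$ be an edge of length $1/64$ from $o$ to a site of level $1$. Obtain $D_\ell$ from $D_{\ell-1}$ by replacing each edge with two parallel paths. Each path has $N$ equal edges and the same total length as the edge it replaces. The new nodes are sites of level $2^{-\ell}$. The last piece of $H$ is $D_4$.

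For $z\in\{0,\dots,N-1\}$, define a subtree $H_z$ containing $o$. It consists of all stars with $j>z$ and one path through the diamond, from $o$ to the site of level $1$. At step $\ell$, this path chooses between parallel paths according to the $\ell$-th binary digit of $z \bmod 16$.

**Lemma 5**: (a) Each site $x$ lies in a $\lambda(x)$ fraction of the trees $H_z$. Their average length is at most $c+\varepsilon$.

(b) Let $\theta\in[0,1]$. Let $X$ be a set of nodes of $H$ that contains every site of level greater than $\theta$, and let $h(X)$ be the number of hubs in $X$. Then
$$
\mathrm{mst}(X)+\frac{h(X)}{2N}\ge1-\theta-\varepsilon.
$$

**Proof**: (a) The first statement follows from the construction. Since $\int_Jt\,dt=314/8192$, the average length is
$$
\frac1{64}+\sum_{\text{stars }j}\frac jN\cdot\frac{N+1}{2N^2}\le\frac1{64}+\frac12\int_{(0,1]\setminus J}t\,dt+\varepsilon=c+\varepsilon.
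$$

(b) Assume $\theta<1$, and treat the pieces separately. A star with $j/N>\theta$ costs $1/N$ if its hub is absent from $X$, and at least $1/(2N)$ if it is present. So the stars contribute at least the measure of $(\theta,1]\setminus J$ to the left side.

Let $\ell\le4$ be largest with $2^{-\ell}>\theta$. Then $X\cup\{o\}$ contains all nodes of $D_\ell$. The graph $D_4$ arises from $D_\ell$ by replacing each edge with a graph in which the two ends remain at distance $1/(64N^\ell)$. To connect the nodes of $D_\ell$, one must traverse at least $|V(D_\ell)|-1\ge(1-\varepsilon)(2N)^\ell$ of these graphs. So the diamond contributes at least $(1-\varepsilon)2^\ell/64$.

For $\ell=0,1,2,3,4$, the measure of $(\theta,1]\cap J$ is at most $\frac1{64},\frac2{64},\frac4{64},\frac8{64},\frac{12}{64}$ respectively. In each case this is at most $2^\ell/64$. Adding the two contributions proves (b). □

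The second tool is a form of the cross-intersection lemma of [9]. We include a short proof by coupling.

**Lemma 6**: Let $\Omega$ and $A$ be finite sets, and let $I$ be a set of at most $m$ indices. For $i\in I$, let $\Omega_i\subseteq\Omega$ have density $q_i$, and let $\mathcal F_i\subseteq\Omega^A$ have density at least $\delta>0$. If $\sum_iq_i\ge1+\varepsilon$, then there are $f_i\in\mathcal F_i$ with
$$
\bigl|\{a\in A: f_i(a)\notin\Omega_i\text{ for all }i\in I\}\bigr|\le\frac{m^2\ln(1/\delta)}{8\varepsilon}.
$$

**Proof**: For $f_i$ uniform in $\mathcal F_i$, let $\chi_i(a)$ indicate whether $f_i(a)\in\Omega_i$. The law of $\chi_i$ is pointwise at most $1/\delta$ times the product Bernoulli($q_i$) law. Its relative entropy with respect to that law is therefore at most $\ln(1/\delta)$.

Order $A$, and let $s_i(a)$ be the probability that $\chi_i(a)=1$ given the earlier coordinates of $\chi_i$. The chain rule and Pinsker's inequality give
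$$
\mathbb E\sum_a(q_i-s_i(a))^2\le\tfrac12\ln(1/\delta).
$$

Generate all the $\chi_i$ together, one coordinate at a time. At coordinate $a$, lay arcs of lengths $s_i(a)$ end to end around a circle of length $1$. Choose a fresh uniform point, and set $\chi_i(a)=1$ if it lies in arc $i$. Each $\chi_i$ then has the correct law.

With $d=\sum_i(q_i-s_i(a))$, the conditional probability that the point lies in no arc is at most
$$
\max\{d-\varepsilon,0\}\le\frac{d^2}{4\varepsilon}\le\frac m{4\varepsilon}\sum_i(q_i-s_i(a))^2.
$$
So the expected number of such coordinates is at most the stated bound. Take an outcome that does not exceed this bound, and choose $f_i\in\mathcal F_i$ with the corresponding indicators. □

### D. The reduction

Fix $k\ge4$ and put $m=k-1$. Trees $1,\dots,m$ will work in copies of $H$ and compete for its hubs. Tree $k$ will check labels. Choose the constants
$$
\delta=\frac\varepsilon{|V(H)|},\quad\tau=\Bigl\lceil\frac{m^2\ln(1/\delta)}{8\varepsilon}\Bigr\rceil,\quad\Gamma=\frac{2m}\varepsilon,\quad\beta=\frac\varepsilon\Gamma,\quad\eta=\frac{\varepsilon\beta^\tau}{2\tau^2}.
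$$
None of them depends on the alphabets. Take a Label Cover instance for this value of $\eta$.

Let $\Omega=\mathbb Z_m\times\{0,\dots,N-1\}$. For $\omega=(s,z)\in\Omega$, put $H^i(\omega)=H_z$ if $s\in\{i,i+1\}$ modulo $m$, and $H^i(\omega)=\{o\}$ otherwise. For each $\omega$, only two of these $m$ trees are non-trivial. For a site $x$, the set $\Omega_{i,x}=\{\omega:x\in H^i(\omega)\}$ has density $2\lambda(x)/m$.

Trees $1,\dots,m$ use the same graph of locations. It has one copy of $H$ for every $(u,f)\in U\times\Omega^A$. The copies share $o$, and their lengths are divided by the number of copies. One further node $\infty$ is joined to $o$ by an edge of length $m$.

Tree $k$ uses a star with center $o$ and one leaf $(u',Y)$ for every $u'\in U'$ and $Y\subseteq B$. The edge to this leaf has length $\Gamma\mu(Y)/|U'|$, where $\mu(Y)=\beta^{|Y|}(1-\beta)^{|B|-|Y|}$.

There are three types of targets. All locations not specified, including those of the roots, are $o$.

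- *Hub targets.* Each hub of each copy has two targets. They are located at that hub for all of the trees $1,\dots,m$.
- *Site targets.* For each $i\le m$, each site of each copy has a target located there for tree $i$.
- *Test targets.* Choose an edge $e=(u,u')$, sets $Y\subseteq B$ and $I\subseteq\{1,\dots,m\}$, and for each $i\in I$ a site $x_i$ and a function $f_i\in\Omega^A$. This choice gives a target if every $a\in A$ satisfies
$$
\varphi_e(a)\in Y\quad\text{or}\quad f_i(a)\in\Omega_{i,x_i}\text{ for some }i\in I.\tag{5}
$$
For $i\in I$, its location is $x_i$ in copy $(u,f_i)$. For the other $i\le m$ it is $\infty$. For tree $k$ it is $(u',Y)$.

For fixed $k$ and $N$, the construction takes polynomial time. All costs are distances, so they satisfy the triangle inequality.

**Lemma 7**: If all edges of the Label Cover instance can be satisfied, then $\mathrm{OPT}\le2c+3\varepsilon$. If at most an $\eta$ fraction can be satisfied, then $\mathrm{OPT}\ge m/2-1-4m\varepsilon$.

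**Proof**: (completeness) Let the labels $a_u,b_{u'}$ satisfy every edge. In copy $(u,f)$, let tree $i\le m$ follow $H^i(f(a_u))$, using its own site targets and one hub target at each hub. Only two trees use any given copy, so they can be kept disjoint. By Lemma 5(a), each of these $m$ trees costs at most $2(c+\varepsilon)/m$.

Tree $k$ takes all test targets at leaves $(u',Y)$ with $b_{u'}\in Y$, at cost at most $\Gamma\beta=\varepsilon$. By (5) with $a=a_u$, every other test target is at a location occupied by some tree $i\in I$. It joins that tree at no cost. Unused hub and site targets join $r_k$ at no cost. The total is at most $2c+3\varepsilon$.

(soundness) Suppose a spanning forest costs less than $m/2-1-4m\varepsilon$. Then no tree occupies $\infty$. We construct labels that satisfy more than an $\eta$ fraction of the edges.

For $i\le m$, let $X_i^{u,f}$ be the set of nodes of $H$ that tree $i$ occupies in copy $(u,f)$. The cost of tree $i$ is at least $\mathbb E_{u,f}\,\mathrm{mst}(X_i^{u,f})$, where mst is measured in the unscaled graph $H$. Let $\theta_i(u)$ be the largest level of a site $x$ with
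$$
\Pr_f\bigl[x\notin X_i^{u,f}\bigr]\ge\delta,\tag{6}
$$
and put $\theta_i(u)=0$ if there is no such site.

By the union bound, $X_i^{u,f}$ contains all sites of level greater than $\theta_i(u)$ for at least a $1-\varepsilon$ fraction of the functions $f$. Lemma 5(b) gives
$$
\mathbb E_f\Bigl[\mathrm{mst}(X_i^{u,f})+\frac{h(X_i^{u,f})}{2N}\Bigr]\ge1-\theta_i(u)-2\varepsilon.
$$
A copy has at most $N$ hubs. The trees are disjoint, so at most two of them occupy any one hub. Hence $\sum_ih(X_i^{u,f})\le2N$, and the forest costs at least
$$
m-1-2m\varepsilon-\mathbb E_u\sum_{i=1}^m\theta_i(u).\tag{7}
$$
Call $u$ *sparse* if $\sum_i\theta_i(u)\ge(1+\varepsilon)m/2$. If at most an $\varepsilon$ fraction of $U$ were sparse, then (7) would be at least $m/2-1-3.5m\varepsilon$. So more than an $\varepsilon$ fraction is sparse.

Fix a sparse $u$, and let $I=\{i:\theta_i(u)>0\}$. For $i\in I$, choose a site $x_i$ of level $\theta_i(u)$ that satisfies (6). Put $\mathcal F_i=\{f:x_i\notin X_i^{u,f}\}$. The densities of the sets $\Omega_{i,x_i}$ sum to at least $1+\varepsilon$. By Lemma 6 there are $f_i\in\mathcal F_i$ for which
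$$
A_u=\{a\in A:f_i(a)\notin\Omega_{i,x_i}\text{ for all }i\in I\}
$$
has at most $\tau$ elements.

For every edge $e=(u,u')$ and every $Y\supseteq\varphi_e(A_u)$, these choices satisfy (5). The resulting test target is in none of the trees $1,\dots,m$. Therefore
$$
\text{tree }k\text{ occupies }(u',Y)\text{ for all }Y\supseteq\varphi_e(A_u).\tag{8}
$$

Call $u'$ *light* if the sets $Y$ for which tree $k$ occupies $(u',Y)$ have total $\mu$-measure less than $1/2$. Tree $k$ costs less than $m/2$, so at most a fraction $m/\Gamma=\varepsilon/2$ of $U'$ is not light. By biregularity, more than an $\varepsilon/2$ fraction of the edges join a sparse node to a light node.

Fix a light $u'$, and consider the sets $\varphi_e(A_u)$ over its edges $e=(u,u')$ with $u$ sparse. By (8), none of them is empty. Choose a maximal pairwise disjoint subfamily, say of $b$ sets. Under $\mu$, the events that $Y$ contains these sets are independent. So (8) gives $1-(1-\beta^\tau)^b<1/2$, and hence $b\le\beta^{-\tau}$. The union $B_{u'}$ of the subfamily has at most $\tau\beta^{-\tau}$ elements, and it meets every set under consideration.

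Choose $a_u$ uniformly from $A_u$ and $b_{u'}$ uniformly from $B_{u'}$, independently, wherever these sets are defined and non-empty. Choose the other labels arbitrarily. Each edge between a sparse node and a light node is satisfied with probability at least $\beta^\tau/\tau^2$. The expected fraction of satisfied edges exceeds $\varepsilon\beta^\tau/(2\tau^2)=\eta$. □

As $N$ grows, the ratio of the two bounds in Lemma 7 tends to
$$
\frac{m/2-1}{2c}=\frac{2048}{2019}(k-3)>1.014(k-3).
$$
Fixing a sufficiently large $N$ gives the second result.

**Theorem 2**: For every fixed $k\ge4$, it is NP-hard to approximate $k$-HMSF within ratio $1.014(k-3)$, even when all costs satisfy the triangle inequality.

For comparison, suppose each $w_i$ is the distance in a given weighted tree. The length of the subtree spanning $S\cup\{r_i\}$ is a monotone submodular function of $S$, and it lies between $\mathrm{mst}(S)/2$ and $\mathrm{mst}(S)$. Mizutani [8] gives a $k/2$-approximation for partitioning a set so as to minimize a sum of $k$ monotone submodular costs that vanish on the empty set. This yields ratio $k$ for tree metrics. Since $1.014(k-3)>k$ for $k\ge218$, Theorem 2 shows that general metrics are strictly harder for these $k$, unless P=NP.

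## IV. CONCLUSION

Under the triangle inequality, HMSF can be approximated within $2.72$ for two trees and within $1.21(k+1)$ for $k$ trees. Ratio $1.014(k-3)$ is NP-hard for every fixed $k\ge4$. For large $k$, the factor between the upper and lower bounds thus falls from about $4$ to less than $1.2$.

The exact coefficient of $k$ remains open, as does the best ratio for two trees. Our results do not improve the ratio $3$ for two heterogeneous tours [3]. An analogue of Lemma 2 for tours would be a natural next step.
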